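# Rounds versus Precision in Black-Box Reductions from Online Reinforcement Learning to Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning (RL) methods alternate between collecting trajectories and solving a supervised problem on them. We determine the worst-case trade-off between the number $K$ of such rounds and their precision, when the supervised learner is a black box that guarantees only excess risk $\eta$ for a loss in $[0,1]$.

We consider episodic MDPs without resets, with horizon $T$, $m$ actions, $d$-bit states and returns in $[0,1]$. The uniformly random policy covers every policy with second-moment coefficient at most $C$, where $C\ge(60mT)^{18}$. Each round may use any exploration agent, any hypothesis class, and any loss that couples at most $C$ episodes. For a target accuracy between $1/C$ and $3/4$, the largest sufficient excess risk $\eta^*$ satisfies

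$$\log\frac{C}{\eta^*}=\Theta\left(\log C+\min\left\{\sqrt{\frac{T\log C\,\log m}{K}},\ \frac{\log d}{K}\right\}\right).$$

The lower bound allows fully adaptive, on-policy exploration. The upper bound uses only uniformly random trajectories. With two actions, polynomial $C$ and unrestricted $d$, a single supervised problem must be solved to excess risk $2^{-\Theta(\sqrt{T\log T})}$, and inverse-polynomial excess risk requires $\Omega(T/\log T)$ rounds.

## 1 Introduction

A central difficulty of RL is that its training targets move. Value-based methods regress on their own earlier predictions, and policy gradient methods change their data whenever they change their policy. Supervised learning has a fixed distribution and a fixed loss. It is therefore natural to try to turn RL into one supervised problem, or a few.

Lin and Zhou (2019) proposed a two-stage framework for this purpose. An arbitrary RL agent explores, and a supervised learner ranks actions by imitating the near-optimal trajectories that the agent finds. Their goals were a stationary target, preserved optimality, a supervised stage whose gradient variance does not grow with the horizon, and guarantees that do not depend on the dimension of the state space. Their analysis assumes a policy that is uniform over the near-optimal trajectories. They leave open how to construct proper supervision in general.

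In stochastic MDPs, imitating successful trajectories also imitates luck. This rules out one loss, but a different loss might work. A better exploration agent might also supply better data, since on-policy rollouts evaluate a policy without any bootstrapping. We ask what the whole framework can achieve, over all losses and all exploration agents.

We assume that random play already covers every policy, so that finding rewards is not the obstacle. We treat the supervised learner as a black box with an excess risk guarantee. For coverage coefficients above a fixed polynomial in $mT$, we then obtain the trade-off between rounds and precision, up to constant factors in the exponent. For two actions and polynomial coverage, it has three consequences in the worst case.

- **One stationary target is expensive.** If the guarantee is independent of the state dimension, the necessary and sufficient excess risk is $2^{-\Theta(\sqrt{T\log T})}$.
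- **Sequential training is necessary.** With inverse-polynomial excess risk, such a guarantee needs $\Omega(T/\log T)$ rounds. Backward dynamic programming with logarithmically long importance-weighted backups attains this number.
- **Adaptive exploration does not change the law.** Uniformly random trajectories attain the lower bound, which holds for every exploration agent.

The main contribution is the lower bound. We construct a long sequence of MDPs in which each new hidden variable disables the previous route to the reward and opens another. An agent can detect the change only if it can already decode the route being disabled.

## 2 Related works

**RL as Supervised Learning.** Conservative policy iteration (Kakade and Langford, 2002), policy search by dynamic programming (Bagnell et al., 2003) and fitted Q-iteration (Ernst et al., 2005; Chen and Jiang, 2019) solve sequences of supervised problems. Judging such a reduction by how supervised error transfers to return follows Langford and Zadrozny (2005). Park et al. (2025) seek logarithmically many value recursions in deterministic goal-reaching problems.

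**Limits of Particular Losses.** Brandfonbrener et al. (2022) and Paster et al. (2022) show that return conditioning can fail under stochastic dynamics. Russo (2026) identifies success conditioning as a conservative improvement step, and Brun and Sun (2026) study its iteration. Laha et al. (2025) prove that a family of convex surrogates is inconsistent for multistage decisions. Our lower bound places no restriction on the form of a bounded loss.

**Oracle and Adaptivity Lower Bounds.** Huang et al. (2022) bound the number of deployments needed for exploration. Golowich et al. (2024) and Rohatgi and Foster (2025) study which supervised oracles make exploration computationally tractable. In our setting a covering policy is given, and the lower bound needs no computational assumption. We know of no published lower bound under coverage that allows both arbitrary losses and adaptive exploration.

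**Techniques.** Encrypting a latent state in the observation follows Golowich et al. (2024). Inserting steps that destroy long-range information in typical trajectories is related to the construction of Jia et al. (2024). Our telescoping of optimal risks is an energy-increment argument, like that of Błasiok et al. (2024). The first upper bound combines standard tools: multi-step importance weighting (Precup et al., 2000), geometric weights for lexicographic objectives, and balancing the length of blocks against their number.

## 3 Notations and Problem Setting

An MDP has horizon $T$, state space $\mathcal S=\{0,1\}^d$ and $m\ge2$ actions. Its initial distribution and time-dependent transition kernels are unknown. The rewards $r_t(s,a)\in[0,1]$ are known, and their sum is at most $1$ on every possible trajectory. Interaction is episodic: the agent cannot reset the environment to a chosen state. Policies may depend on history, and $\log$ has base $2$.

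| Notation | Definition |
|---|---|
| $J(\pi)$, $J^*$ | The return of policy $\pi$, and the optimal return |
| $\mu_t^\pi$ | The law of $(s_t,a_t)$ under $\pi$ |
| $\mu_t$ | The same law under the uniformly random policy |
| $K$ | The number of rounds |
| $\eta\in(0,1]$ | The excess risk allowed in each round |
| $B$ | The number of episodes in one training example |
| $\Psi$ | $\min\{\sqrt{T\log C\,\log m/K},\ (\log d)/K\}$ |

**Definition 1 (Coverage).** An MDP is *$C$-covered* if, for every policy $\pi$ and step $t$,

$$\sum_{s,a}\frac{\mu_t^\pi(s,a)^2}{\mu_t(s,a)}\le C.$$

This is the second-moment form of concentrability; see Xie and Jiang (2020). By Cauchy–Schwarz, every function $g$ then satisfies

$$\mathbf E_{\mu_t^\pi}|g|\le\sqrt{C\,\mathbf E_{\mu_t}g^2}.\tag{1}$$

**Definition 2 (Reduction).** A *$(K,\eta,B)$-reduction* is a randomized algorithm with unlimited computation. It runs $K$ rounds and then outputs a policy $\hat\pi$. Each round has two stages, both chosen in the light of all earlier rounds.

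- **Exploration.** The reduction specifies an agent. This is any randomized algorithm that plays $B$ episodes and chooses each action from everything it has seen. Let $Z$ be the record of its coins and trajectories.
- **Supervision.** The reduction specifies any set $\mathcal H$ and any loss $\ell(h,Z)\in[0,1]$. It receives one sample of $Z$, and some $h\in\mathcal H$ with

$$\mathbf E\,\ell(h,Z)\le\inf_{h'\in\mathcal H}\mathbf E\,\ell(h',Z)+\eta.\tag{2}$$

An answer satisfying (2) is *valid*. The reduction is *$\epsilon$-accurate* if $J^*-\mathbf E J(\hat\pi)\le\epsilon$ for every $C$-covered MDP and every rule for giving valid answers.

**Remark 1.** The parameter $B$ is not the size of the training set. The supervised learner may use any number of copies of $Z$ to achieve (2). The law of $Z$ may depend on earlier answers, but not on the hypothesis being scored. Without that restriction, $1-J(\pi)$ would itself count as a supervised risk.

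**Remark 2.** With bounded scores, the filtered hinge loss of Lin and Zhou is one possible round. So is a Bellman regression, or a policy update fitted to on-policy rollouts. Estimating the mean of a bounded stochastic gradient is a round with squared loss. Taking $B>1$ allows pairwise and group-normalized losses, and agents that learn while they explore. A loss with range $A$ is covered by replacing $\eta$ with $\eta/A$. By averaging losses, $P$ parallel problems form one round with parameters $\eta/P$ and $PB$.

## 4 A lower bound for every exploration agent and every loss

**Theorem 1 (Sequential Supervision Theorem).** *There is a universal constant $c_0>0$ with the following property. Suppose that*

$$C\ge(60mT)^{18}\qquad\text{and}\qquad\log(BC/\eta)\le c_0\Psi.$$

*Then for every $(K,\eta,B)$-reduction there are a $C$-covered MDP and a rule for giving valid answers such that*

$$J^*\ge0.9\qquad\text{and}\qquad\mathbf E J(\hat\pi)\le0.1.$$

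The hard MDPs are constructed in Appendix A, and the proof is completed in Appendix B. We describe the idea here.

The MDP $M_n$ contains hidden units $0,\dots,n$, each encrypted with its own key. A unit can carry a token towards the reward if the agent follows that unit's hints for several consecutive steps. Each unit except the last is watched by a later unit, which blocks the token whenever all those hints are followed. A good policy therefore needs the key of unit $n$.

A single missed hint makes the watcher's effect identical to noise. An agent that lacks the recent keys thus sees the older units behave in nearly the same way, whether or not more units have been added. This remains true when its trajectories are decoded afterwards with the keys of those older units.

It follows that, for a fixed agent and loss, the expected optimal risk is almost non-increasing in $n$. Since it lies in $[0,1]$, it barely changes over most short intervals of indices. The learner can then return a valid answer computed for an MDP with slightly fewer units. Each round reveals only $O(\log(K/\eta))$ bits of $n$, and the last key is still missing at the end.

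**Remark 3.** These answers contain no arbitrary noise. They nearly minimize the risk in a coarser MDP, in which some hidden variables have been replaced by independent randomness.

**Remark 4.** No policy succeeds with certainty in these MDPs. Theorem 1 therefore does not contradict the analysis of Lin and Zhou. It limits what their framework can guarantee, with any loss, when their assumption is replaced by coverage.

## 5 An algorithmic framework with uniform exploration

We give two reductions, one for each term of $\Psi$. Both use the uniformly random policy in every round, and both have $B=1$.

**Stacked multi-step learning.** Importance weights allow one task to cover several time steps. Geometric weights allow one loss to contain several tasks. Algorithm 1 does both.

> **Algorithm 1.** Parameters: segment length $w$, number $g$ of segments per round, weight $\theta\le1/2$.
>
> 1. Cut the horizon into $\lceil T/w\rceil$ consecutive segments of length at most $w$. Segment $i$ starts at step $t_i$. Its unknowns are a deterministic Markov policy $\pi^i$ on the segment and a function $V_i:\mathcal S\to[0,1]$. With $t$ ranging over the segment, put
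> $$W_i=\prod_t m\,\mathbf 1\{a_t=\pi^i_t(s_t)\},\qquad Y_i=\sum_t r_t(s_t,a_t)+V_{i+1}(s_{t_{i+1}}).$$
> The last term is omitted for the last segment.
> 2. List two tasks per segment, from the last segment to the first. First choose $\pi^i$, with loss $W_i(2-Y_i)/4$. Then choose $V_i$, with loss $W_i(V_i(s_{t_i})-Y_i)^2/4$.
> 3. In each round, take the next $2g$ tasks, or all that remain, and call their losses $\ell_1,\ell_2,\dots$. Minimize $\frac1{2m^w}\sum_j\theta^{j-1}\ell_j$ jointly over their unknowns, and freeze the answer.
> 4. Output the concatenation of the policies $\pi^i$.

**Theorem 2 (Dimension-free reduction).** *Let $\epsilon\in(0,1]$ and $\beta=\log(196CT^2/\epsilon^2)$. For every $K\ge1$, Algorithm 1 with suitable parameters is an $\epsilon$-accurate $(K,\eta,1)$-reduction with*

$$\log(1/\eta)\le3\sqrt{T\beta\log m/K}+\log m+2\beta.$$

The proof is given in Appendix C.

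**Iterated model learning.** The second reduction fits the law of a whole trajectory and then plans in the fitted model. The logarithmic loss has a range proportional to $d$. Clipping it relative to the previous estimate shrinks that range in every round.

**Theorem 3 (Model-based reduction).** *For every $\epsilon\in(0,1]$ and $K\ge1$, there is an $\epsilon$-accurate $(K,\eta,1)$-reduction with uniform exploration and*

$$\log(1/\eta)\le\frac{\log d}{K}+O\big(\log(KTCm/\epsilon)\big).$$

The proof is given in Appendix D. Neither theorem asserts computational efficiency or bounds the sample size needed to achieve (2).

## 6 The trade-off between rounds and precision

Let $\eta^*$ be the supremum of those $\eta\le1$ for which an $\epsilon$-accurate $(K,\eta,B)$-reduction exists.

**Corollary 1 (Rounds and precision).** *Suppose that $C\ge(60mT)^{18}$, $1\le B\le C$ and $1/C\le\epsilon\le3/4$. Then, with universal constants,*

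$$\log(C/\eta^*)=\Theta(\log C+\Psi).$$

*The same formula holds if exploration is restricted to the uniformly random policy.*

*Proof.* By Theorem 1, an accurate reduction satisfies $2\log(C/\eta)\ge\log(BC/\eta)>c_0\Psi$. Also $\log(C/\eta)\ge\log C$. This gives the lower bound. For $K\le T$, the upper bound is the better of Theorems 2 and 3. For $K>T$, Theorem 2 already gives $O(\log C)$. ∎

For example, take $m=2$ and $C=T^{\Theta(1)}$, under the conditions of the corollary.

| Regime | Necessary and sufficient |
|---|---|
| One round, unrestricted $d$ | $\eta=2^{-\Theta(\sqrt{T\log T})}$ |
| $\eta=T^{-a}$ for a large enough constant $a$, unrestricted $d$ | $K=\Theta(T/\log T)$ |
| One round, $\log d\le\sqrt{T\log T}$ | $1/\eta=d^{\Theta(1)}$, up to polynomial factors in $T$ |

**Remark 5.** The lower bound in the second row uses states with $2^{\Theta(T)}$ bits. Theorem 3 shows that this is unavoidable when computation is unlimited. The third row describes what remains in smaller dimension: up to a polynomial, every single loss needs the same precision as fitting a full generative model.

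**Remark 6.** The absence of resets matters. Given two independent successors of a state-action pair, the product of their temporal-difference errors is an unbiased estimate of the squared Bellman residual (Baird, 1995). By (1) and the usual residual bound (Xie and Jiang, 2020), one round with $\eta$ of order $\epsilon^2/(CT^2)$ then suffices. Theorem 1 shows that adaptive episodic exploration cannot replace this second sample.

## 7 Conclusions

Under the conditions of Corollary 1, we determined how the precision of a black-box reduction must depend on its number of rounds, the horizon, the number of actions, the coverage and the state dimension. With polynomial coverage, no choice of loss and exploration agent gives few rounds, polynomial precision and independence of the dimension together.

Two cases are not settled here. The lower bound needs $C$ to be at least a fixed polynomial, whose exponent we have not optimized. It also uses second-moment coverage, and we do not prove it under a pointwise bound on the density ratios of all policies.

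## References

- J. A. Bagnell, S. Kakade, A. Ng and J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- L. Baird. Residual algorithms: Reinforcement learning with function approximation. ICML, 1995.
- J. Błasiok, P. Gopalan, L. Hu, A. Kalai and P. Nakkiran. Loss minimization yields multicalibration for large neural networks. ITCS, 2024.
- D. Brandfonbrener, A. Bietti, J. Buckman, R. Laroche and J. Bruna. When does return-conditioned supervised learning work for offline reinforcement learning? NeurIPS, 2022.
- M. Brun and X. A. Sun. On the convergence of success conditioning for policy optimization. arXiv:2610.03642, 2026.
- J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- D. Ernst, P. Geurts and L. Wehenkel. Tree-based batch mode reinforcement learning. JMLR, 2005.
- N. Golowich, A. Moitra and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
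- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
- Z. Jia, A. Rakhlin, A. Sekhari and C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091, 2024.
- S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- N. Laha, N. Chapagain, V. Cicherski and A. Sonabend-W. On Fisher consistency of surrogate losses for optimal dynamic treatment regimes with multiple categorical treatments per stage. arXiv:2505.17285, 2025.
- J. Langford and B. Zadrozny. Relating reinforcement learning performance to classification performance. ICML, 2005.
- K. Lin and J. Zhou. Ranking policy gradient. arXiv:1906.09674, 2019.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- S. Park, A. Oberai, P. Atreya and S. Levine. Transitive RL: Value learning via divide and conquer. arXiv:2510.22512, 2025.
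- K. Paster, S. McIlraith and J. Ba. You can't count on luck: Why decision transformers and RvS fail in stochastic environments. NeurIPS, 2022.
- D. Precup, R. Sutton and S. Singh. Eligibility traces for off-policy policy evaluation. ICML, 2000.
- D. Rohatgi and D. J. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- D. Russo. Success conditioning as policy improvement: The optimization problem solved by imitating success. arXiv:2601.18175, 2026.
- T. Xie and N. Jiang. $Q^*$ approximation schemes for batch reinforcement learning: A theoretical comparison. UAI, 2020.

## Appendix A. The hard MDPs

Assume the hypotheses of Theorem 1.

### A.1 Construction

**Parameters.**

- $F$ is the largest power of two not exceeding $C^{1/16}$, and $q=20FT$.
- $b=\lceil\log(140K/\eta)\rceil$ and $\delta=2^{-b}$.
- $L=K(b+1)+1$ and $S=\lceil L/\log F\rceil$.
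- $\kappa$ is the least integer with $m^\kappa\ge3q$.
- $\Lambda$ is the least multiple of $\kappa$ with $m^\Lambda\ge2BFS/\delta$.
- $D=(K+1)BT$.
- $\mathbb F$ is the smallest field of characteristic two with at least $2D^2/\delta+2q^2m$ elements.

**Hidden units.** Fix $0\le n<2^L$. There are units $0,\dots,n$. An episode has stages $l=0,\dots,S-1$, each consisting of $\Lambda$ lock steps and one merge step.

Unit $j$ is *active* in stage $l$ if $F^l$ divides $j$. The largest active unit, $j_l=F^l\lfloor n/F^l\rfloor$, is the *leader*. Every other active unit $j$ is *watched* by unit $j+F^l$. For $j$ divisible by $F^{l+1}$, its *group* in stage $l$ consists of the indices $j,j+F^l,\dots,j+(F-1)F^l$. Thus $j_l$ belongs to the group of $j_{l+1}$. Also $j_0=n$ and $j_S=0$.

An active unit $j$ stores a flag $x_j\in\{0,1\}$, a code $c_j\in\mathbb Z_q$ and a hint $u_j$, which is an action. If $j$ is watched, its watcher stores a further variable $\tilde c_j\in\mathbb Z_q$, called the copy.

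The *register* $z_j$ consists of everything stored by unit $j$, with unused entries set to zero. It has at most $2q^2m$ values, and we identify it with an element of $\mathbb F$. Note that $\tilde c_j$ belongs to $z_{j+F^l}$ and not to $z_j$.

**Dynamics.** All draws below are independent.

1. *Start of a stage.* Codes and hints are drawn uniformly, and every copy is set to $\tilde c_j=c_j$. In stage $0$, all flags equal $1$.
2. *Lock step with action $a$.* Every active unit with $u_j\ne a$ is *scrambled*. Its flag is redrawn from $\mathrm{Bernoulli}(1/q)$. Its code, and its copy if it has one, are redrawn uniformly and independently. Then all hints are redrawn uniformly.
3. *Merge step.* The action is ignored. For the leader, which has no watcher, $\tilde c_{j_l}$ is drawn uniformly. Each active unit emits the token $x_j\mathbf 1\{c_j\ne\tilde c_j\}$. Each group index above $n$ emits a $\mathrm{Bernoulli}(p)$ token, where $p=(1-1/q)/q$. Each unit active in stage $l+1$ takes as its flag the OR of the tokens in its group, and that stage starts.

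The last merge leads to time $T_0=S(\Lambda+1)+1$, when the reward $x_0$ is paid. There are no other rewards. Any remaining steps are spent in one fixed state.

**States.** Let $f_0=0$. Let the *keys* $f_1,\dots,f_{2^L-1}$ be polynomials over $\mathbb F$ of degree less than $D$. At every time up to $T_0$, the environment draws a fresh uniform *nonce* $y\in\mathbb F$. The state is

$$s=(y,e_0,\dots,e_{2^L-1}),\qquad e_j=\begin{cases}z_j+f_j(y),&j\le n,\\ \text{a fresh uniform element of }\mathbb F,&j>n.\end{cases}$$

The state determines the registers, so this defines an MDP $M_{n,f}$. It depends on $f$ only through $f_{\le n}$. Since $e_0=z_0$, the reward function is the same for all $n$ and $f$.

**Size.** Put $\Gamma=\log(BC/\eta)$, so that $\Gamma\ge\log C\ge\log(mT)$. The hypothesis gives

$$K\Gamma^2\le c_0^2\,T\log C\log m,\qquad K\Gamma\le c_0\log d.$$

In particular $K\le T$. We have $\log F\ge(\log C)/32$, and hence

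$$L=O(K\Gamma),\quad S=O(K\Gamma/\log C),\quad\Lambda=O(\Gamma/\log m),\quad\log|\mathbb F|=O(\Gamma).$$

Thus $T_0=O(K\Gamma^2/(\log C\log m))$, and a state has $2^{O(K\Gamma)}$ bits. For small enough $c_0$, these quantities are at most $T$ and $d$, respectively. We pad states with zeros.

### A.2 Returns

**Lemma 1.** *In $M_{n,f}$ we have $J^*\ge0.9$. Moreover, every policy satisfies*

$$J(\pi)\le\mathbf P_\pi(\text{unit }n\text{ is never scrambled in stage }0)+1/20.$$

*Proof.* Consider the policy that always plays the leader's hint. The leader is never scrambled, so it passes on a flag equal to $1$ unless its fresh copy equals its code. Hence $J^*\ge1-S/q\ge0.9$.

Now take any policy. In each stage, consider the group containing the leader. Say that an *accident* occurs if a scramble in this group produces flag $1$, or an index above $n$ in this group emits token $1$. Each step involves at most $F$ such draws, each successful with probability at most $1/q$. An accident therefore has probability at most $FT/q=1/20$.

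Suppose there is no accident, and a member of this group emits token $1$. That member was never scrambled in the stage, and it began with flag $1$. It must be the leader, because an unscrambled watched unit has $c_j=\tilde c_j$. By backward induction, reward $1$ implies that the stage-$0$ leader, unit $n$, was never scrambled. ∎

### A.3 Coverage

We use the following case of the General Hypercontractivity Theorem (O'Donnell, 2014, Chapter 10). Consider a product of finite probability spaces in each of which every atom has probability at least $\lambda$. Let $\mathrm T_\sigma$ be the operator that keeps each coordinate with probability $\sigma$ and otherwise resamples it. If $0\le\sigma\le\lambda^{1/6}/\sqrt2$, then every function $\rho$ satisfies

$$\|\mathrm T_\sigma\rho\|_2\le\|\rho\|_{3/2}.\tag{3}$$

**Lemma 2.** *Every $M_{n,f}$ is $C$-covered.*

*Proof.* The *cell* of an active unit $j$ is $(x_j,c_j,\tilde c_j)$, with the last entry omitted for the leader. Given the cells, the current hints and the encoding of the state have a law that does not depend on the policy. It therefore suffices to compare laws of cells.

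Under any fixed action sequence, each cell is scrambled independently with probability $1-1/m$ at each lock step. The law $\nu_t$ of the cells at time $t$ is thus the same for all fixed sequences, and also for the uniform policy. It is a product measure, because different groups are disjoint.

Every nonzero atom of a factor of $\nu_t$ has probability at least $\lambda=1/(2q^3)$. After a lock step, this holds because the cell has just been scrambled with probability at least $1/2$. At the start of stage $0$, the atoms have probability $1/q$. At the start of a later stage,

$$\frac1{4q}\le(1-m^{-\Lambda})p\le\nu_t(x_j=1)\le F\left(\frac1q+m^{-\Lambda}\right)\le\frac12,$$

so the atoms have probability at least $1/(4q^2)\ge\lambda$.

Fix a policy. Let $\rho_t$ be the density of its cell law with respect to $\nu_t$, and put $A_t=\|\rho_t\|_{L^2(\nu_t)}$. Then $A_1=1$. Applying the same Markov kernel to a law and its reference measure cannot increase this norm, by Jensen's inequality. In particular, a merge step cannot increase $A_t$.

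Consider $k$ consecutive lock steps starting at time $t$. The resulting law is pointwise at most the sum of the $m^k$ laws obtained by forcing each possible action sequence. Under a forced sequence, a random set $U$ of cells survives and the others are redrawn. Each cell belongs to $U$ independently with probability $m^{-k}$. Hence

$$A_{t+k}\le m^k\left(\mathbf E_U\big\|\mathbf E_{\nu_t}[\rho_t\mid\text{cells in }U]\big\|_2^2\right)^{1/2}=m^k\,\|\mathrm T_{m^{-k/2}}\rho_t\|_2.\tag{4}$$

For the equality, note that the average over $U$ is $\langle\rho_t,\mathrm T_{m^{-k}}\rho_t\rangle$. The noise operators are self-adjoint and satisfy $\mathrm T_\sigma^2=\mathrm T_{\sigma^2}$.

For every $k$, (4) gives $A_{t+k}\le m^kA_t$. For $k=\kappa$ we have $m^{-\kappa}\le1/(3q)\le\lambda^{1/3}/2$, so (3) applies. Hölder's inequality then gives

$$A_{t+\kappa}\le m^\kappa\|\rho_t\|_{3/2}\le m^\kappa\|\rho_t\|_1^{1/3}\|\rho_t\|_2^{2/3}=m^\kappa A_t^{2/3}.$$

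Split each lock into blocks of $\kappa$ steps. By induction, $A_t\le m^{3\kappa}$ at all block boundaries, and so $A_t\le m^{4\kappa}$ at all times. Including the action multiplies the second moment by at most $m$. Since $m^\kappa<3qm$, the coverage coefficient is at most

$$m(3qm)^8=m(60mT)^8F^8\le C^{1/2}C^{1/2}=C.\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 Adding units is almost undetectable

A *dyadic interval* is a set of integers of the form $[a2^r,(a+1)2^r)$.

**Lemma 3.** *Fix an index $i$, the keys $f_{\le i}$, a set $Y\subset\mathbb F$ with $|Y|\le KBT$, and the values of all keys on $Y$. Let the keys $f_j$ with $j>i$ be independent and uniform subject to these values. Fix an agent that plays at most $B$ episodes, and let $Z$ be its record.*

*(a) If $n>i$, the probability in $M_{n,f}$ that unit $n$ is never scrambled in stage $0$ of the first episode is at most $\delta$.*

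*(b) Suppose that $n\le n'$ lie in a dyadic interval $I$ whose elements all exceed $i$. Then the laws of $(Z,f_{\le n})$ under $M_{n,f}$ and $M_{n',f}$ are within total variation distance $\delta$.*

*Proof.* The nonces are independent of the keys and the agent's coins, so we may draw them in advance. With probability at least $1-D^2/|\mathbb F|\ge1-\delta/2$, they are distinct and avoid $Y$. Fix such a sequence.

A uniform polynomial of degree less than $D$ has independent uniform values at any $D$ distinct points. Since $|Y|+BT\le D$, the values $f_j(y)$ at the nonces are independent and uniform for $j>i$. In either MDP, we may therefore generate $(Z,f_{\le n})$ as follows.

1. Draw every entry $e_j$ with $j>i$ as independent uniform noise.
2. Run the hidden dynamics and the agent.
3. For $i<j\le n$, draw $f_j$ uniformly, subject to its values on $Y$ and to $f_j(y)=e_j-z_j$ at each step.

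In this description, the agent sees only $z_{\le i}$ and independent noise. Each action is independent of the current hints of units above $i$. Any given active unit above $i$ therefore escapes scrambling during a stage with probability exactly $m^{-\Lambda}\le\delta/2$. This proves (a).

For (b), the pair $(Z,f_{\le n})$ is the same randomized function, in both MDPs, of the noise, the agent's coins and the history of $z_{\le n}$. It suffices to couple these.

Let $j$ be the leader of stage $l$ for index $n$. If $j+F^l>n'$, the two MDPs have the same active units in this stage. Otherwise, units above $n$ affect $z_{\le n}$ only at the merge step, through two kinds of input:

- the copy $\tilde c_j$, which is stored by unit $j+F^l$;
- the tokens of the at most $F-1$ units in $(n,n']$ that share a group with $j$.

In $M_{n,f}$, the copy is a fresh uniform draw and these tokens are fresh $\mathrm{Bernoulli}(p)$ draws.

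In this second case we also have $j>i$. Indeed, $j+F^l$ lies in $I$ and is not its left endpoint. Since $F^l$ and $|I|$ are powers of two, it follows that $F^l<|I|$. The left endpoint of $I$ is then a multiple of $F^l$, so $j\in I$.

Modify $M_{n',f}$ as follows. If unit $j$ was never scrambled in the stage, replace its copy at the merge by a fresh uniform draw. If one of the other listed units was never scrambled, replace its token by a fresh $\mathrm{Bernoulli}(p)$ draw. All these units are above $i$. The probability that any replacement occurs is thus at most $BSFm^{-\Lambda}\le\delta/2$.

In the modified process, every input is either such a replacement or a function of variables freshly drawn at or after the relevant unit's last scramble. Those variables lie outside $z_{\le n}$ and have affected nothing before the merge. Different inputs use disjoint variables. Given the noise, the coins, all hints and the past of $z_{\le n}$, the inputs are therefore independent. The copy is uniform, and each token is $\mathrm{Bernoulli}(p)$. Hence $z_{\le n}$ evolves exactly as in $M_{n,f}$.

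Adding the two failure probabilities proves (b). ∎

### B.2 Answering the reduction

**The random instance.** Draw the keys independently and uniformly. Independently, draw an index $N$ with the $L$-bit binary expansion

$$1\,\omega_1\,1\,\omega_2\cdots1\,\omega_K\,1,$$

where the $\omega_k$ are independent uniform $b$-bit strings. The true MDP is $M_{N,f}$.

Let $N_k$ and $\bar N_k$ agree with $N$ in the first $k(b+1)$ bits and continue with all zeros and all ones, respectively. Then $N_0=0$ and $N=N_K+1$. Let $I_k$ be the upper half of $[N_{k-1},\bar N_{k-1}]$. It is a dyadic interval whose elements all exceed $N_{k-1}$, and it contains

$$N_k\le N\le\bar N_k\le\bar N_{k-1}.$$

**The answers.** The *coarse answer* $h_k$ in round $k$ is a $\delta$-minimizer of the risk that the submitted agent and loss have in $M_{N_k,f}$, chosen by a fixed rule. It depends only on the submitted problem, $N_k$ and $f_{\le N_k}$. Our answering rule returns $h_k$ if it is valid in $M_{N,f}$, and otherwise returns any valid answer.

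This rule does not depend on the reduction's coins, so we fix them and average at the end. Consider the *coarse experiment*, in which $h_k$ is always returned. Define $X=1$ if some $h_k$ is invalid, and $X=J(\hat\pi)$ otherwise. The actual run agrees with the coarse experiment until a coarse answer is invalid. Its expected return is therefore at most $\mathbf E_{\rm coarse}X$.

Write $Z_k$ for the sample shown in round $k$. Then $X$ is a function of $(N,f_{\le N},Z_1,\dots,Z_K)$.

**An ideal experiment.** The *ideal experiment* is the coarse experiment with $Z_k$ drawn from $M_{\bar N_{k-1},f}$ instead of $M_{N,f}$. Validity and return still refer to $M_{N,f}$.

Let $\mathcal G_k$ consist of $N_{k-1}$, the keys $f_{\le N_{k-1}}$, the samples $Z_1,\dots,Z_{k-1}$, and the values of all keys at the nonces in those samples. The first $k-1$ ideal rounds use no other information about $(N,f)$. Given $\mathcal G_k$, we therefore have three facts:

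- the agent and loss of round $k$ are fixed;
- $\omega_k,\dots,\omega_K$ are uniform and independent of the keys;
- the keys have the law assumed in Lemma 3, with $i=N_{k-1}$.

Pass from the coarse experiment to the ideal one by changing the samples in the order $Z_1,\dots,Z_K$. At the $k$th change, the earlier rounds are already ideal. Given $\mathcal G_k$ and $N$, Lemma 3(b) shows that the law of $(Z_k,f_{\le N})$ moves by at most $\delta$. In both versions, the later rounds are generated in the same way from $(N,f_{\le N},Z_1,\dots,Z_k)$. Hence

$$\mathbf E_{\rm coarse}X\le\mathbf E_{\rm ideal}X+K\delta.\tag{5}$$

From now on we work in the ideal experiment.

**The coarse answers are usually valid.** Condition on $\mathcal G_k$. Let $\mathcal L_{n,f}(h)$ be the risk of the round-$k$ problem in $M_{n,f}$, and put

$$\Phi(n)=\mathbf E_f\inf_h\mathcal L_{n,f}(h)\in[0,1].$$

Let $n\le n'$ lie in $I_k$, and let $h$ be any function of $f_{\le n}$. Then $\ell(h,Z)$ is a $[0,1]$-valued function of $(Z,f_{\le n})$. Lemma 3(b) gives

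$$\mathbf E_f\,\mathcal L_{n',f}(h)\le\mathbf E_f\,\mathcal L_{n,f}(h)+\delta.\tag{6}$$

Taking arbitrarily good minimizers on the right yields

$$\Phi(n')\le\Phi(n)+\delta.\tag{7}$$

By (6) and (7), the expected excess risk of $h_k$ in $M_{N,f}$, given $N$, is at most

$$\Phi(N_k)+2\delta-\Phi(N)\le\Phi(N_k)-\Phi(\bar N_k)+3\delta.$$

As $\omega_k$ varies, $[N_k,\bar N_k]$ runs through $R=1/\delta$ consecutive intervals $[v_r,\bar v_r]$ that partition $I_k$. By (7),

$$\sum_{r=1}^R\big(\Phi(v_r)-\Phi(\bar v_r)\big)=\Phi(v_1)-\Phi(\bar v_R)+\sum_{r<R}\big(\Phi(v_{r+1})-\Phi(\bar v_r)\big)\le2.$$

The expected excess risk is thus at most $5\delta$. Excess risk is nonnegative. By Markov's inequality and a union bound, some coarse answer is invalid with probability at most $5K\delta/\eta$.

**The output has small return.** Given $\mathcal G_{K+1}$, the policy $\hat\pi$ is fixed, and the keys satisfy the assumptions of Lemma 3 with $i=N_K<N$. Lemmas 1 and 3(a) give $\mathbf E_{\rm ideal}J(\hat\pi)\le\delta+1/20$.

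Combining these bounds with (5), the expected return of the actual run is at most

$$\frac{5K\delta}{\eta}+\delta+\frac1{20}+K\delta\le\frac{7K\delta}{\eta}+\frac1{20}\le\frac1{10}.$$

After averaging over the coins, some fixed $(N,f)$ satisfies the same bound. By Lemmas 1 and 2, that MDP has $J^*\ge0.9$ and is $C$-covered. ∎

## Appendix C. Proof of Theorem 2

Put $\gamma=\epsilon^2/(49CT^2)$ and $\theta=\gamma/4=2^{-\beta}$. Choose

$$w=\left\lceil\sqrt{\frac{T\beta}{K\log m}}\right\rceil,\qquad g=\left\lceil\sqrt{\frac{T\log m}{K\beta}}\right\rceil,\qquad\eta=\frac{\theta^{2g}}{m^w}.$$

Since $Kgw\ge T$, all tasks fit into $K$ rounds. Also $\log(1/\eta)=w\log m+2g\beta$ satisfies the stated bound.

**Every task is solved accurately.** Each task loss lies in $[0,m^w]$, so the loss of a round lies in $[0,1]$. Since $\mathbf EW_i=1$, each task has expected loss in $[0,1]$, whatever the unknowns are.

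Suppose that changing only the unknown of the $j$th task of a round lowers that task's risk by $\xi$. Earlier tasks are unaffected. The weighted risks of later tasks increase by at most $\sum_{j'>j}\theta^{j'-1}\le2\theta^j$. Validity gives

$$\theta^{j-1}\xi\le2\theta^j+2m^w\eta\le4\theta^j.$$

Thus every task has excess risk at most $\gamma$, given the answers to the earlier tasks.

**The errors add over segments.** Let $U_i(s)$ be the expectation of $Y_i$ when $\pi^i$ is followed from $s_{t_i}=s$. Let $U_i^*(s)$ be its maximum over policies on the segment. One deterministic Markov policy attains this maximum at all states. Define

$$G_i=U_i^*-U_i\in[0,2],\qquad E_i=|V_i-\min(U_i,1)|.$$

The weight $W_i$ changes the policy on the segment from uniform to $\pi^i$. The policy task therefore gives $\mathbf E_{\mu_{t_i}}G_i\le4\gamma$, and hence $\mathbf E_{\mu_{t_i}}G_i^2\le8\gamma$. The value task is minimized by the projection $\min(U_i,1)$ of $U_i$ onto $[0,1]$. It gives $\mathbf E_{\mu_{t_i}}E_i^2\le4\gamma$.

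Let $\pi^*$ be an optimal Markov policy. Let $V_i^*$ and $V_i^{\hat\pi}$ be the true values of $\pi^*$ and $\hat\pi$ at step $t_i$. On reachable states $V_i^*\le1$, and so

$$(V_i^*-V_i)_+\le G_i+E_i+\mathbf E_{\pi^*}\big[(V_{i+1}^*-V_{i+1})_+\mid s_{t_i}\big],$$

$$(V_i-V_i^{\hat\pi})_+\le E_i+\mathbf E_{\hat\pi}\big[(V_{i+1}-V_{i+1}^{\hat\pi})_+\mid s_{t_i}\big].$$

Unroll both inequalities over the at most $T$ segments and apply (1). This yields

$$J^*-J(\hat\pi)\le T\sqrt C\big(\sqrt{8\gamma}+4\sqrt\gamma\big)\le7T\sqrt{C\gamma}=\epsilon.\qquad∎$$

## Appendix D. Proof of Theorem 3

Let $\mathcal X$ be the set of all state-action sequences of length $T$, and let $P$ be the trajectory law of the uniform policy. Put

$$\Delta=\ln|\mathcal X|\ge1,\qquad\xi=\frac{\epsilon^2}{36CT^4},\qquad\alpha=\frac{\xi^2}{36K},$$

$$\Delta_k=\frac{12}{\alpha}\Delta^{1-k/K},\qquad\eta=\frac{\alpha^2}{24}\Delta^{-1/K}.$$

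Since $\Delta=T(d+\log m)\ln2$, this $\eta$ satisfies the stated bound.

**Learning the trajectory law.** We maintain strictly positive distributions $Q_k$ on $\mathcal X$ such that

$$P\{\tau:P(\tau)>e^{\Delta_k}Q_k(\tau)\}\le k\alpha.\tag{8}$$

The uniform distribution $Q_0$ satisfies (8).

In round $k$, the hypotheses are all distributions $h$ on $\mathcal X$. Write $\bar h=h+\alpha Q_{k-1}$, and define the score

$$\phi(h,\tau)=\min\left\{\ln\frac{\bar h(\tau)}{Q_{k-1}(\tau)},\ \Delta_{k-1}\right\}\in[-\Delta_{k-1},\Delta_{k-1}].$$

We submit the loss $(\Delta_{k-1}-\phi)/(2\Delta_{k-1})$. A valid answer $h$ maximizes the expected score up to $\zeta_k=2\eta\Delta_{k-1}=\alpha\Delta^{1-k/K}$.

Let $A=\{P\le e^{\Delta_{k-1}}Q_{k-1}\}$ and $P_A=P\mathbf 1_A$. Compare $h$ with $h'=(h+P)/2$, for which $\bar h'\ge(\bar h+P)/2$. On $A$, concavity of the minimum gives

$$\phi(h',\cdot)-\phi(h,\cdot)\ge\ln\frac{1+P/\bar h}{2}\ge\frac12\ln\frac{P}{\bar h}.$$

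Outside $A$, the difference is at least $-\ln2$. Since $P(A^c)\le(k-1)\alpha$ and $\bar h$ has mass $1+\alpha$, we obtain

$$\sum_\tau\left(P_A\ln\frac{P_A}{\bar h}-P_A+\bar h\right)\le2\zeta_k+(3k-2)\alpha.\tag{9}$$

Every summand is nonnegative. Where $P_A>e^{\Delta_k-1}\bar h$, the summand is at least $(\Delta_k-2)P_A$. That set therefore has $P$-mass at most $(2\zeta_k+3)/(\Delta_k-2)\le\alpha$. Hence $Q_k=\bar h/(1+\alpha)$ satisfies (8).

In round $K$, the right side of (9) equals $3K\alpha$. Each summand is at least $(\sqrt{P_A}-\sqrt{\bar h})^2$. By Cauchy–Schwarz, the last answer satisfies

$$\|P-h\|_1\le\sqrt{18K\alpha}+K\alpha\le6\sqrt{K\alpha}=\xi.$$

**Planning.** Form an MDP whose initial law and kernels $\hat p_t(\cdot\mid s,a)$ are the corresponding marginal and conditional laws of $h$. Undefined conditional laws are chosen arbitrarily. Output an optimal Markov policy of this model.

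For the true kernels $p_t$, the triangle inequality gives $\mathbf E_{\mu_t}\|p_t-\hat p_t\|_1\le2\xi$. Hence $\mathbf E_{\mu_t}\|p_t-\hat p_t\|_1^2\le4\xi$. Values in the model lie in $[0,T]$. Telescoping these values along the true dynamics and applying (1), every Markov policy has model return $\hat J(\pi)$ satisfying

$$|J(\pi)-\hat J(\pi)|\le T\xi+T\sum_{t<T}\mathbf E_{\mu_t^\pi}\|p_t-\hat p_t\|_1\le3T^2\sqrt{C\xi}=\epsilon/2.$$

The output is therefore $\epsilon$-optimal. ∎
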